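# Sleeping Bandits with Adversarial Rewards: Optimal Regret for Every Availability Vector

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sleeping bandits with $K$ arms, adversarial losses and stochastic action sets. When each arm $i$ is available independently with unknown probability $a_i$, Saha, Gaillard and Valko (2020) proved regret $\tilde O(K^2\sqrt T)$ and asked for a bound that depends on the $a_i$. The best later guarantee, $\tilde O(\sqrt{KT})$, is still a worst-case one. We determine the minimax regret up to universal constants for every vector $\mathbf a$ and every horizon $T$. The rate has an explicit water-filling form, never exceeds $\sqrt{KT}$, and can be smaller by a polynomial factor. One polynomial-time algorithm attains it without knowing $\mathbf a$ or $T$. For arbitrary distributions over nonempty action sets, the same algorithm satisfies a distribution-dependent bound that is always $O(\sqrt{KT})$. This bound is tight within a factor $O(\log^{3/2}M)$ for every distribution whose sets contain between $2$ and $M$ arms.

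## 1 Introduction

In the adversarial multiarmed bandit problem, a learner repeatedly selects one of $K$ arms and sees only the loss of that arm. The minimax regret over $T\ge K$ rounds is $\Theta(\sqrt{KT})$ (Auer et al., 2002; Audibert & Bubeck, 2009). In *sleeping bandits*, only some arms can be selected in each round, as in a catalogue whose items are not all in stock (Kleinberg et al., 2010).

For adversarial losses and i.i.d. action sets, the first efficient algorithms had regret of order $T^{4/5}$ (Kanade et al., 2009) and $T^{2/3}$ (Neu & Valko, 2014). Saha et al. (2020) obtained $O(K^2\sqrt{T\log T})$ for independent availabilities, and a $\sqrt T$ bound with an exponential factor in $K$ for general ones. Schneider & Zimmert (2023), building on Balseiro et al. (2019), reached $\tilde O(\sqrt{KT})$ for any unknown distribution. Huang & Huang (2024) showed that this also holds with high probability.

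These last bounds are nearly tight when every arm is always available. They do not say how the difficulty depends on the availabilities. Saha et al. (2020) raise this question after their main theorem, and suggest that the expected number of available arms might take the place of $K$. This paper answers the question.

**Contributions**

- For independent availabilities $a_1\ge\dots\ge a_K$, the minimax regret is, up to universal constants,
$$\min\Big\{1,\sum_i a_i\Big\}\cdot\sum_{i\ge2}\min\big\{Tb_i,\sqrt{Tb_i}\big\},\qquad b_i=\min\{a_i,\nu\},$$
where $\nu\le1$ is the largest number for which $\sum_{i\ge2}b_i\le1$. The upper bound needs no knowledge of $\mathbf a$ or $T$ (Thm. 2). The lower bound holds even if both are known (Thm. 7).
- For general availabilities, we prove a distribution-dependent bound whose worst case is $O(\sqrt{KT})$, with no logarithmic factor (Thm. 9). We nearly match it for each distribution without singleton sets (Thm. 10).
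- The main tools are a bounded, optimistic loss estimate that corrects an inaccurate importance weight, and a buffer that controls the resulting delays (Sec. 3).
- We evaluate the rate on several examples. Some have regret independent of $K$. Others show that the expected number of available arms cannot replace $K$ (Sec. 5).

## 2 Problem Statement

**Notation.** Let $[n]=\{1,\dots,n\}$. The letter $C$ denotes a universal constant whose value may change, and $\asymp$ denotes equality up to such constants. For $v\ge0$, put
$$\phi(v)=\min\{v,\sqrt v\},\qquad h(v)=2\big(\sqrt{1+v}-1\big).$$
Both functions are concave and increasing, vanish at $0$, and satisfy $\phi/2\le h\le2\phi$. In particular, $\phi$ is subadditive and $\phi(v)/v$ is nonincreasing. Also $\phi(\lambda v)\le\sqrt\lambda\,\phi(v)$ for $\lambda\in[0,1]$.

### 2.1 Setup

There are $K\ge2$ arms. An oblivious adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^K$. In round $t$, the learner sees a set $S_t\subseteq[K]$, drawn independently from an unknown distribution $\mathcal P$. It plays $i_t\in S_t$, then observes and suffers $\ell_t(i_t)$. If $S_t$ is empty, nothing is played and no loss is incurred.

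**Independent Availabilities.** Each arm $i$ belongs to $S_t$ with probability $a_i$, independently of the other arms. For the analysis only, we number the arms so that $a_1\ge\dots\ge a_K$. We write $A=\sum_ia_i$ and $\bar A=\min\{1,A\}$.

**General Availabilities.** Here $\mathcal P$ is any distribution over nonempty sets.

### 2.2 Objective

**Regret definition.** As in Saha et al. (2020),
$$R_T=\max_\pi\ \mathbf E\sum_{t=1}^T\big(\ell_t(i_t)-\ell_t(\pi(S_t))\big),$$
where $\pi$ ranges over all maps that select an arm from each nonempty set. The minimax regret of $\mathcal P$ is $R_T^*(\mathcal P)=\inf\sup_\ell R_T$. The infimum is over all learners, including those that know $\mathcal P$ and $T$.

Call $S$ *contested* if $|S|\ge2$. Only contested sets contribute to the regret. A randomized policy gives a distribution $\pi(\cdot|S)$ on each contested $S$, and we set $\pi(\cdot|S)=0$ on other sets. Its *load* is the vector
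$$x^\pi(i)=\mathbf E_{S\sim\mathcal P}\,\pi(i|S).$$
The loads of all policies form a polytope $\mathcal B(\mathcal P)$. A *ranking* is a policy that plays the first available arm in a fixed order. For every $\mathcal P$, the function $\langle\cdot,v\rangle$ is minimized over $\mathcal B(\mathcal P)$ by the ranking that sorts $v$ increasingly.

For a general distribution, our rate is
$$\Psi_T(\mathcal P)=\max_{x\in\mathcal B(\mathcal P)}\sum_i\phi\big(Tx(i)\big).$$
For independent availabilities, let $\nu$ be the largest number in $(0,1]$ with $\sum_{i\ge2}\min\{a_i,\nu\}\le1$. Put $b_i=\min\{a_i,\nu\}$, so that $\sum_{i\ge2}b_i=\min\{1,A-a_1\}$. Our rate is then
$$\Gamma_T(\mathbf a)=\bar A\,G_T,\qquad G_T=\sum_{i\ge2}\phi(Tb_i).$$
By Cauchy–Schwarz, both rates are at most $\sqrt{KT}$.

**Remark 1.** The quantity $G_T$ has the variational form
$$G_T=\max\Big\{\sum_{i\ge2}\phi(Tx_i):\ 0\le x_i\le a_i,\ \sum_{i\ge2}x_i\le1\Big\}.\tag{1}$$
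Indeed, let $\gamma\ge0$ be a supergradient of $x\mapsto\phi(Tx)$ at $\nu$, and let $x$ be feasible. For each $i\ge2$, either $b_i=\nu$ or $x_i\le b_i\le\nu$. In both cases $\phi(Tx_i)-\phi(Tb_i)\le\gamma(x_i-b_i)$, and the right-hand sides have a nonpositive sum.

## 3 Proposed Algorithm: Independent Availabilities

**Algorithm description.** Our algorithm, *Sleeping-INF*, plays arbitrarily in round 1. If $S_1\neq\emptyset$, it runs the routine *Buffered-INF* on all remaining rounds. Otherwise it runs *Singleton-FPL*. The second routine serves the case of small $A$, where most observations come from singleton sets and cost no regret.

Each routine starts afresh and plays arbitrarily in its own first round. It then works in epochs of lengths $n=1,2,4,\dots$. The epoch of length $n$ is preceded by exactly $n$ rounds of the routine, whose sets form a sample $D=(S'_1,\dots,S'_n)$. Within an epoch we number the rounds $1,\dots,n$.

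Let $\widehat{\mathcal P}$ be the empirical distribution of $D$, and let $\hat x^\pi$ be the load of $\pi$ under $\widehat{\mathcal P}$. For $L\in\mathbb R^K$, define the regularized leader
$$z^L=\arg\min_{z\in\mathcal B(\widehat{\mathcal P})}\Big\{\langle z,L\rangle-\sum_ih\big(nz(i)\big)\Big\}.\tag{2}$$
In round $t$, Buffered-INF follows a mixture of rankings $\pi_t$ whose empirical load $z_t=\hat x^{\pi_t}$ is close to a leader. The true load $x_t=x^{\pi_t}$ is unknown.

If $S_t$ is contested, $i_t=i$ and $z_t(i)\ge1/n$, the routine *opens* the estimate
$$\hat\ell_t(i)=\frac{\ell_t(i)}{z_t(i)}\prod_{s=t+1}^{t+m}\Big(1+\frac{1-\pi_t(i|S_s)/z_t(i)}{m}\Big),\qquad m=\Big\lceil\frac1{z_t(i)}\Big\rceil.\tag{3}$$
In all other cases $\hat\ell_t(i)=0$. The product evaluates the old policy $\pi_t$ on later sets, so the estimate is *completed* in round $t+m$.

> **Algorithm 1: Buffered-INF (one epoch)**
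>
> **Input:** a sample $D$ of $n$ sets. **Initialize:** $L_1=0$ and buffer $Q=0$, both in $\mathbb R^K$.
>
> For $t=1,\dots,n$:
> 1. Find a mixture of rankings $\pi_t$ with $\|z_t-z^{L_t}\|_\infty\le1/n$ (see Sec. 3.1).
> 2. Receive $S_t$. If it is contested, play $i_t\sim\pi_t(\cdot|S_t)$, and open (3) if $z_t(i_t)\ge1/n$.
> 3. Add to $Q$ all estimates completed in this round.
> 4. Release $f_t(i)=\min\{2,Q(i)\}$ for each $i$. Set $Q\leftarrow Q-f_t$ and $L_{t+1}=L_t+f_t$.

> **Algorithm 2: Singleton-FPL (one epoch)**
>
> **Input:** a sample $D$ of $n$ sets, of which $B_i$ equal $\{i\}$.
>
> **Initialize:** $w_i=(n+1)/(B_i+1)$, $\lambda_i=\sqrt{nw_i}$, and independent $\zeta_i\sim\mathrm{Unif}[0,\lambda_i]$.
>
> For $t=1,\dots,n$:
> 1. Play the arm $i\in S_t$ that minimizes $\sum_{s<t}\tilde\ell_s(i)-\zeta_i$.
> 2. Set $\tilde\ell_t(i)=w_i\,\ell_t(i)\,\mathbf 1(S_t=\{i\})$ for each $i$.

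*Comparison with existing algorithms.* Several ingredients come from earlier work.

- Optimizing over an empirical polytope, realizing its points by Frank–Wolfe mixtures, and applying uniform convergence follow van Erven et al. (2025). See also Hanna et al. (2023).
- The regularizer is a shifted form of the square-root regularizer of INF (Audibert & Bubeck, 2009; Audibert et al., 2014).
- Completing an estimate from later action sets is related to Counting Asleep Times (Neu & Valko, 2014) and geometric resampling (Neu & Bartók, 2013).
- Schneider & Zimmert (2023) observed that estimated importance weights only need to be conservative in expectation.
- Algorithm 2 is an instance of Follow the Perturbed Leader (Kalai & Vempala, 2005).

The new ingredients are the correction in (3) and the buffer. Dividing by $z_t(i)$ alone would inflate the mean of the estimate by $r=x_t(i)/z_t(i)$, which may be large for an arm that the comparator uses often. The product turns $r$ into a factor between $1-(1-r)^2$ and $1$. The buffer then limits how fast each load can fall while an estimate is pending.

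Let $\mathcal H_t$ be generated by $D$ and by the sets and actions of the epoch up to round $t$. Define
$$\beta_t(i)=\phi\big(nz_t(i)\big)/n+|x_t(i)-z_t(i)|.$$

**Lemma 1 (Bias of $\hat\ell_t$).** *An opened estimate lies in $[0,e/z_t(i)]$. For all $t\in[n]$ and $i\in[K]$,*
$$\mathbf E[\hat\ell_t(i)|\mathcal H_{t-1}]\le\ell_t(i),\qquad z_t(i)\big(\ell_t(i)-\mathbf E[\hat\ell_t(i)|\mathcal H_{t-1}]\big)\le\beta_t(i).$$

All lemmas are proved in Appendix A.

**Theorem 2 (Sleeping-INF: Regret Analysis).** *Under independent availabilities, for all $K$, $\mathbf a$, $T$ and all loss sequences, Sleeping-INF satisfies*
$$R_T\le C\,\Gamma_T(\mathbf a).$$

*Proof.* We first bound the regret of each routine under an arbitrary $\mathcal P$.

Fix an epoch of Buffered-INF. For the analysis, extend it past round $n$ by drawing further independent sets, opening no new estimates, and continuing steps 3 and 4. Since $m\le n$ and $\hat\ell_t(i)\le en$, everything is released by some deterministic round $\bar n$. Thus $\sum_{s\le\bar n}f_s=\sum_{t\le n}\hat\ell_t$. Put
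$$\widehat\Psi=\Psi_n(\widehat{\mathcal P}),\qquad\mathcal E=n\max_{\text{rankings }\sigma}\|x^\sigma-\hat x^\sigma\|_1.$$
Since $\pi_t$ is a mixture of rankings, $\|x_t-z_t\|_1\le\mathcal E/n$. Therefore
$$\sum_{t\le n}\sum_i\beta_t(i)\le\widehat\Psi+\mathcal E.\tag{4}$$
We need three further facts.

**Lemma 3 (Stability).** *If $L'\ge L$ coordinatewise, then for every $i$,*
$$z^L(i)-z^{L'}(i)\le2n^{-2}\big(1+nz^L(i)\big)^{3/2}\big(L'(i)-L(i)\big).$$

**Lemma 4 (Cost of delay).**
$$\mathbf E\Big[\sum_{t\le n}\langle z_t,\hat\ell_t\rangle-\sum_{s\le\bar n}\langle z^{L_{s+1}},f_s\rangle\ \Big|\ D\Big]\le460\,(\widehat\Psi+\mathcal E).$$

**Lemma 5 (Sampling error).** *We have $\mathbf E\,\widehat\Psi\le\Psi_n(\mathcal P)$ and $\mathbf E\,\mathcal E\le C\,\Psi_n(\mathcal P)$.*

We also use the be-the-leader inequality (Cesa-Bianchi & Lugosi, 2006, Lemma 3.1). It says that if $u_s$ minimizes $F_0+\dots+F_s$ over a fixed set for each $s$, then $\sum_sF_s(u_s)\le\sum_sF_s(u)$ for every $u$ in that set. Take $F_0$ to be the regularizer in (2), whose values lie in $[-2\widehat\Psi,0]$. This gives
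$$\sum_{s\le\bar n}\langle z^{L_{s+1}}-u,f_s\rangle\le2\widehat\Psi\qquad\text{for all }u\in\mathcal B(\widehat{\mathcal P}).\tag{5}$$

The best policy for the epoch is the ranking $\sigma$ that sorts $\sum_{t\le n}\ell_t$. Let $u=\hat x^\sigma$. Conditionally on $D$, the regret of the epoch is
$$\begin{aligned}
\mathbf E\sum_t\langle x_t-x^\sigma,\ell_t\rangle
&\le2\mathcal E+\mathbf E\sum_t\langle z_t-u,\ell_t\rangle\\
&\le2\mathcal E+(\widehat\Psi+\mathcal E)+\mathbf E\sum_t\langle z_t-u,\hat\ell_t\rangle&&\text{by Lem. 1 and (4)}\\
&\le463\,(\widehat\Psi+\mathcal E)&&\text{by Lem. 4 and (5).}
\end{aligned}$$
By Lem. 5, the expectation of this bound is at most $C\Psi_n\le C\sqrt{n/T}\,\Psi_T$.

An unfinished last epoch is covered by padding it with zero losses. The first round costs at most $\Pr(|S|\ge2)=\Psi_1$. Summing over the powers of two $n\le T$ shows that, for every $\mathcal P$,
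$$R_T(\text{Buffered-INF})\le C\,\Psi_T(\mathcal P).\tag{6}$$

For the second routine, let $\kappa_i=\Pr(i\in S,\ |S|\ge2)$ and $\rho_i=\Pr(S=\{i\})$.

**Lemma 6.** *For every $\mathcal P$, Singleton-FPL satisfies $R_T\le C\sum_i\kappa_i\min\{T,\sqrt{T/\rho_i}\}$.*

Now assume independent availabilities, and let $p_0=\Pr(S=\emptyset)$. Since $S_1$ is independent of the later sets,
$$R_T\le\Pr(|S|\ge2)+C(1-p_0)\Psi_T+Cp_0\sum_i\kappa_i\min\{T,\sqrt{T/\rho_i}\}.$$
We bound the three terms using
$$1-p_0\le\bar A,\qquad p_0\le e^{-A},\qquad\kappa_i\le a_i\min\{1,A-a_i\},\qquad\rho_i\ge p_0a_i.$$

*First term.* A contested set contains an arm $i\ge2$. Hence
$$\Pr(|S|\ge2)\le\min\{1,\bar A(A-a_1)\}=\bar A\min\{1,A-a_1\}=\Gamma_1\le\Gamma_T.$$

*Second term.* For any load $x$, the vector $(x(i))_{i\ge2}$ is feasible in (1). Moreover $x(1)\le\min\{1,A-a_1\}=\sum_{i\ge2}b_i$, so $\phi(Tx(1))\le G_T$ by subadditivity. Thus $(1-p_0)\Psi_T\le2\Gamma_T$.

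*Third term.* Since $\phi(v)/v$ is nonincreasing, $(A-a_1)\phi(Ta_1)\le a_1\sum_{i\ge2}\phi(Ta_i)$. Therefore
$$p_0\sum_i\kappa_i\min\{T,\sqrt{T/\rho_i}\}\le\sqrt{p_0}\sum_i(A-a_i)\phi(Ta_i)\le2Ae^{-A/2}\sum_{i\ge2}\phi(Ta_i).$$
The vector $(a_i/\max\{1,A\})_{i\ge2}$ is feasible in (1), so the last sum is at most $\max\{1,A\}G_T$. Finally, $A\max\{1,A\}e^{-A/2}\le3\bar A$, so the display is at most $6\Gamma_T$. ∎

The rate in Thm. 2 cannot be improved for any availability vector.

**Theorem 7 (Lower Bound).** *Under independent availabilities, for all $K$, $\mathbf a$ and $T$,*
$$R_T^*(\mathcal P)\ge\Gamma_T(\mathbf a)/C.$$
*Consequently $R_T^*(\mathcal P)\asymp\Gamma_T(\mathbf a)$.*

The proof is in Appendix A.6. It makes each arm $i\ge2$ slightly better than average with probability $b_i/(2a_i)$. The advantage is too small to detect from $Tb_i$ observations.

### 3.1 Computational Complexity

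**Theorem 8.** *Round $t$ of Sleeping-INF can be implemented with $O(Kt^{9/2})$ arithmetic operations and square roots.*

*Proof.* In the variable $y=nz$, the objective in (2) is $\frac12$-smooth and $\frac12(1+n)^{-3/2}$-strongly convex. Its domain has squared diameter at most $2n^2$.

After $k\ge1$ steps, the Frank–Wolfe method has error at most $2\beta\Delta^2/(k+2)$ for a $\beta$-smooth convex function on a domain of diameter $\Delta$ (Jaggi, 2013). Here this error is at most $2n^2/k$. By strong convexity, $k=\lceil8n^2(1+n)^{3/2}\rceil$ steps give $\|y-nz^{L_t}\|_2\le1$.

Each linear subproblem is solved by the ranking that orders arms by the current gradient. Its empirical load takes $O(nK)$ time to compute. Started from a ranking, the method therefore returns a mixture of at most $k+1$ rankings, as step 1 requires.

At most $n$ estimates are pending, and each is updated in $O(kK)$ time. Since $n\le t$, the bound follows. Algorithm 2 is cheaper. ∎

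We have not optimized the constants or the running time. The algorithm of Schneider & Zimmert (2023) is much faster, at $O(K)$ time per round.

## 4 Proposed Algorithm: General Availabilities

**Setting.** Now $\mathcal P$ is an arbitrary distribution over nonempty sets. The algorithm needs no modification, because its analysis up to (6) did not use independence between arms.

### 4.1 Regret Analysis

**Theorem 9 (Sleeping-INF: General Availabilities).** *For every $\mathcal P$ over nonempty sets, every $T$ and every loss sequence,*
$$R_T\le C\,\Psi_T(\mathcal P)\le C\min_{U\subseteq[K]}\Big\{\sqrt{|U|T}+\sum_{i\notin U}\phi\big(T\Pr(i\in S)\big)\Big\}\le C\sqrt{KT}.$$

*Proof.* Since $S_1\ne\emptyset$, the algorithm runs Buffered-INF. Round 1 costs at most $\Psi_1\le\Psi_T$, so (6) gives the first inequality. For the second, apply Cauchy–Schwarz to the arms in $U$ and use $x(i)\le\Pr(i\in S)$ for the others. For the third, take $U=[K]$. ∎

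### 4.2 Lower Bound

**Theorem 10.** *If $2\le|S|\le M$ almost surely under $\mathcal P$, then for every $T$,*
$$R_T^*(\mathcal P)\ge\frac{\Psi_T(\mathcal P)}{C(\log M)^{3/2}}.$$

The proof is in Appendix B. For bounded $M$, and in particular for every distribution over pairs, Thms. 9 and 10 match up to constants. Singletons have to be excluded because they provide free observations. Their effect is visible in the factor $\bar A$ of Thm. 2.

## 5 Examples

The table evaluates the minimax regret given by Thms. 2 and 7. In the last three rows, the constants may depend on $\gamma$.

| Availabilities | $R_T^*$ up to constants |
|---|---|
| all $a_i=a\ge1/K$ | $\min\{T,\sqrt{KT}\}$ |
| all $a_i=a\le1/K$ | $K^2a\min\{aT,\sqrt{aT}\}$ |
| $k$ arms at $1/2$ and the rest at $a\le1/K$, with $2\le k\le T$ | $\sqrt{kT}+(K-k)\min\{aT,\sqrt{aT}\}$ |
| $a_i=i^{-\gamma}$, $1<\gamma<2$ | $\min\{T^{1/\gamma},K^{1-\gamma/2}\sqrt T\}$ |
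| $a_i=i^{-2}$ | $\sqrt T\log(1+\min\{K,T\})$ |
| $a_i=i^{-\gamma}$, $\gamma>2$ | $\sqrt T$ |

Take $a=2/K$ in the first row. Only two arms are available on average, yet the regret is of order $\sqrt{KT}$ for $T\ge K$. So the expected number of available arms cannot replace $K$. This agrees with the observation of Neu & Valko (2014) that a factor $\sqrt K$ can be unavoidable even when all available losses are revealed.

In the last row, Thm. 2 improves on $\tilde O(\sqrt{KT})$ by at least a factor of order $\sqrt K$. For every $\gamma>1$, the regret is sublinear in $T$ uniformly in $K$.

## 6 Conclusion and Future Work

Under independent availabilities, the minimax regret is $\Theta(\Gamma_T(\mathbf a))$ for every $\mathbf a$ and $T$. One polynomial-time algorithm attains all of these rates.

For general distributions, we do not know whether the logarithmic gap in Thm. 10 is necessary. We also have no matching characterization when singletons and correlations occur together. Our guarantees concern expected regret against an oblivious adversary. High-probability versions, and an implementation with $O(K)$ time per round, remain open.

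# Supplementary

## A Appendix for Sec. 3

We use the following optimality condition several times. Suppose the load $z$ of a policy $\pi$ minimizes a differentiable function $F$ over $\mathcal B(\mathcal Q)$. Then for every contested $S$ in the support of $\mathcal Q$,
$$\pi(i|S)>0\quad\Longrightarrow\quad\partial_iF(z)=\min_{j\in S}\partial_jF(z).\tag{7}$$
Otherwise, moving a little of $\pi(\cdot|S)$ from $i$ to a minimizing arm would decrease $F$.

### A.1 Proof of Lem. 1

Write $z=z_t(i)$. If $z<1/n$, then $\hat\ell_t(i)=0$ and $z=\phi(nz)/n$, so the claims hold.

Assume $z\ge1/n$. Since $\pi_t(i|S_s)/z\le m$, every factor in (3) lies in $[0,1+1/m]$. The product therefore lies in $[0,e]$.

Let $r=x_t(i)/z$. Given $\mathcal H_{t-1}$, the estimate is opened with probability $x_t(i)$. Given $\mathcal H_t$, the factors are independent, each with mean $1+(1-r)/m\ge0$. Thus
$$\mathbf E[\hat\ell_t(i)|\mathcal H_{t-1}]=q\,\ell_t(i),\qquad q=r\Big(1+\frac{1-r}m\Big)^m.$$
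We have $0\le q\le re^{1-r}\le1$. Bernoulli's inequality gives $q\ge r(2-r)$. Hence
$$z(1-q)\le z\min\{1,(1-r)^2\}\le z|1-r|=|x_t(i)-z|.\qquad∎$$

### A.2 Proof of Lem. 3

Let $y=nz^L$ and $y'=nz^{L'}$, and let $\pi,\pi'$ be policies realizing these two leaders. Set $\theta_i=L(i)/n-(1+y_i)^{-1/2}$, and define $\theta'_i$ likewise. The gradients of the objective in (2) at the two leaders are $n\theta$ and $n\theta'$.

We claim that $U=\{i:\theta'_i<\theta_i\}$ is empty. Since $L'\ge L$, each $i\in U$ has $y'_i<y_i$.

On the other hand, suppose a sample set $S$ has $\pi(i|S)>0$ for some $i\in U$. By (7), every $j\in S\setminus U$ satisfies
$$\theta'_j\ge\theta_j\ge\theta_i>\theta'_i.$$
By (7) again, $\pi'(U|S)=1$. So $\pi'(U|S)\ge\pi(U|S)$ for all sample sets, which gives $\sum_{i\in U}y'_i\ge\sum_{i\in U}y_i$. This forces $U=\emptyset$.

With $\Delta=L'(i)-L(i)$, the inequality $\theta'_i\ge\theta_i$ reads $(1+y'_i)^{-1/2}\le(1+y_i)^{-1/2}+\Delta/n$. Using $(1+v)^{-2}\ge1-2v$, we get
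$$1+y'_i\ge(1+y_i)\big(1+\sqrt{1+y_i}\,\Delta/n\big)^{-2}\ge1+y_i-2(1+y_i)^{3/2}\Delta/n.$$
Rearranging and dividing by $n$ proves the lemma. ∎

### A.3 Proof of Lem. 4

We use a busy-period argument from queueing theory. Fix an arm $i$. Attribute each released amount to the completed estimates in the buffer, always giving priority to the one that was *opened most recently*. This is only bookkeeping and does not affect the algorithm.

Suppose $\hat\ell_t(i)$ is opened. Write $z=z_t(i)\ge1/n$ and $m=\lceil1/z\rceil\le2/z$. Let $\tau\ge t+m$ be the first round at whose end this estimate has been completed and fully released. Then $\tau$ is a bounded stopping time.

In each of the rounds $t+m,\dots,\tau-1$, two units are released. By the priority rule, they all belong to estimates opened in round $t$ or later. Therefore
$$2(\tau-t-m)\le\frac ez+\sum_{s>t}\hat\ell_s(i)\,\mathbf 1(\tau\ge s).$$
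The event $\{\tau\ge s\}$ belongs to $\mathcal H_{s-1}$, and $\mathbf E[\hat\ell_s(i)|\mathcal H_{s-1}]\le1$ by Lem. 1. So, although $\hat\ell_s(i)$ depends on later sets, the last sum has conditional mean at most $d:=\mathbf E[\tau-t|\mathcal H_t]$. Hence $2(d-m)\le e/z+d$, which gives
$$\mathbf E[\tau-t+1\,|\,\mathcal H_t]\le2m+e/z+1\le8/z.\tag{8}$$

For $t\le s\le\tau$, we have $L_{s+1}\ge L_t$ and $L_{s+1}(i)-L_t(i)\le2(\tau-t+1)$. Also $|z-z^{L_t}(i)|\le1/n\le\sqrt{z/n}$ and $1+nz^{L_t}(i)\le3nz$. Lem. 3 then yields
$$z-z^{L_{s+1}}(i)\le\sqrt{z/n}\,\big(1+21z(\tau-t+1)\big).\tag{9}$$

In the difference to be bounded, each unit of $\hat\ell_t(i)$ released in round $s$ contributes $z-z^{L_{s+1}}(i)$. The estimate has at most $e/z$ units. By (8) and (9), its expected contribution given $\mathcal H_t$ is at most
$$169e/\sqrt{nz}\le460/\sqrt{nz}.$$
Given $\mathcal H_{t-1}$, it is opened with probability $x_t(i)$. Since $nz\ge1$,
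$$\frac{x_t(i)}{\sqrt{nz}}\le\sqrt{z/n}+|x_t(i)-z|=\beta_t(i).$$
Sum over $t$ and $i$, and apply (4). ∎

### A.4 Proof of Lem. 5

We group the arms according to the most balanced load, which is the lexicographically optimal base of Fujishige (1980). The same grouping is used in Appendix B.

**Lemma 11 (Levels).** *Let the load $z$ of a policy $\pi$ maximize $\sum_ih(nz(i))$ over $\mathcal B(\mathcal Q)$, and put $y=nz$. Let $\operatorname{lev}(i)$ be the least integer $k\ge0$ with $y_i<4^k$, and let $\operatorname{lev}(S)=\min_{i\in S}\operatorname{lev}(i)$.*

*(a) For every contested $S$ in the support of $\mathcal Q$, the distribution $\pi(\cdot|S)$ is supported on arms of level $\operatorname{lev}(S)$, and $y_i>0$ for all $i\in S$.*

*(b) $\sum_i2^{-\operatorname{lev}(i)}y_i\ge\Psi_n(\mathcal Q)/8$.*

*Proof.* By (7), $\pi(\cdot|S)$ is supported on arms that minimize $y_i$ over $S$. An arm in this support has positive load, which proves (a). For (b), note that $\phi(y_i)\le2\cdot2^{-\operatorname{lev}(i)}y_i$ and $\Psi_n(\mathcal Q)\le2\sum_ih(y_i)\le4\sum_i\phi(y_i)$. ∎

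*First claim of Lem. 5.* Let $\pi_D$ attain $\widehat\Psi$. For $S$ in the support of $\mathcal P$, define
$$\bar\pi(\cdot|S)=\frac1n\sum_{j=1}^n\mathbf E\big[\pi_D(\cdot|S)\,\big|\,S'_j=S\big].$$
This is a policy, and $x^{\bar\pi}=\mathbf E\,\hat x^{\pi_D}$. Jensen's inequality gives $\mathbf E\,\widehat\Psi\le\sum_i\phi(nx^{\bar\pi}(i))\le\Psi_n(\mathcal P)$.

*Second claim.* Write the $\ell_1$ norm as a maximum over $v\in\{\pm1\}^K$. Symmetrization with independent uniform signs $\varepsilon_j$ gives
$$\mathbf E\,\mathcal E\le2\,\mathbf E\max_{\sigma,v}\sum_{j:\,|S'_j|\ge2}\varepsilon_j\,v\big(\sigma(S'_j)\big).\tag{10}$$
We use the standard chaining bound for VC classes (see Boucheron et al., 2005, Sec. 3). For any $N$ points $p_j$ and any class of $\pm1$-valued functions with VC dimension at most $d$,
$$\mathbf E\sup_f\sum_{j\le N}\varepsilon_jf(p_j)\le C\sqrt{dN}.$$
For nonempty $S$,
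$$v(\sigma(S))=\operatorname{sign}\sum_{i\in S}v(i)\,2^{-\operatorname{rank}_\sigma(i)}.$$
So on subsets of a fixed set of $d$ arms, these functions are homogeneous halfspaces in $\mathbb R^d$. Their VC dimension is at most $d$.

Condition on $D$ and apply Lem. 11 with $\mathcal Q=\widehat{\mathcal P}$. Split the sum in (10) by the level of $S'_j$, and maximize each part separately. By Lem. 11(a), the number of contested sample sets of level $k$ is $\sum_{i:\operatorname{lev}(i)=k}y_i$.

Level 0 contributes at most $\sum_{i:y_i<1}y_i\le\widehat\Psi$.

For $k\ge1$, let $K_k$ be the number of arms of level at least $k$. There are at most $4^kK_k$ contested sample sets of level $k$, and they involve only these $K_k$ arms. Level $k$ therefore contributes at most $C2^kK_k$. Finally,
$$\sum_{k\ge1}2^kK_k\le\sum_{i:y_i\ge1}2^{\operatorname{lev}(i)+1}\le4\sum_{i:y_i\ge1}\sqrt{y_i}\le4\widehat\Psi.$$
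Thus $\mathbf E\,\mathcal E\le C\,\mathbf E\,\widehat\Psi\le C\Psi_n(\mathcal P)$. ∎

### A.5 Proof of Lem. 6

Fix an epoch and condition on $D$. Let $X_t\in\mathcal B(\mathcal P)$ be the load of the ranking that sorts $\sum_{s<t}\tilde\ell_s-\zeta$. Let $u\in\mathcal B(\mathcal P)$ be any comparator load. Coordinate $i$ of every load lies in $[0,\kappa_i]$. We split the regret into three parts.

First, the be-the-leader inequality gives
$$\sum_t\langle X_{t+1}-u,\tilde\ell_t\rangle\le\langle X_1-u,\zeta\rangle\le\sum_i\kappa_i\lambda_i.$$

Second, the estimates do not depend on $\zeta$. If $S_t=\{i\}$, only the score of arm $i$ changes, and by at most $w_i$. For each contested set containing $i$, this changes the selected arm with probability at most $w_i/\lambda_i$ over $\zeta_i$. Hence
$$\mathbf E\sum_t\langle X_t-X_{t+1},\tilde\ell_t\rangle\le n\sum_i\rho_i\kappa_iw_i^2/\lambda_i=\sum_i\kappa_i\lambda_i\rho_iw_i.$$

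Third, $X_t$ is independent of $S_t$, so
$$\mathbf E\sum_t\langle X_t-u,\ell_t-\tilde\ell_t\rangle\le n\sum_i\kappa_i|1-\rho_iw_i|.$$

We now average over $B_i\sim\mathrm{Bin}(n,\rho_i)$ and drop the index $i$. The binomial bounds
$$\mathbf E\frac1{B+1}\le\frac1{(n+1)\rho},\qquad\mathbf E\frac1{(B+1)(B+2)}\le\frac1{(n+1)(n+2)\rho^2}$$
give $\mathbf Ew\le\min\{2n,1/\rho\}$ and $\mathbf E(\rho w)^2\le2$. By Cauchy–Schwarz,
$$\mathbf E[\lambda(1+\rho w)]\le(1+\sqrt2)\sqrt{n\,\mathbf Ew}\le4\min\{n,\sqrt{n/\rho}\}.$$
We always have $\mathbf E|1-\rho w|\le2$. If $n\rho\ge1$, write $1-\rho w=\frac w{n+1}\big(B+1-(n+1)\rho\big)$. Cauchy–Schwarz then gives
$$\mathbf E|1-\rho w|\le\frac{\sqrt2}{n\rho}\sqrt{n\rho+1}\le\frac2{\sqrt{n\rho}}.$$

The epoch thus has regret at most $6\sum_i\kappa_i\min\{n,\sqrt{n/\rho_i}\}$. The first round costs at most $\sum_i\kappa_i$. To finish, sum over epochs using $\min\{n,\sqrt{n/\rho}\}\le\sqrt{n/T}\min\{T,\sqrt{T/\rho}\}$. ∎

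### A.6 Proof of Thm. 7

Both lower bounds use the following random instance, with a change-of-measure argument in the manner of Auer et al. (2002).

Fix $\alpha_i\in[0,1/2]$ and $\epsilon_i\in[0,1/4]$. Draw independent $\xi_i\sim\mathrm{Ber}(\alpha_i)$ and set $g_i=\epsilon_i(\xi_i-\alpha_i)$. Given $\xi$, draw all losses independently with $\ell_t(i)\sim\mathrm{Ber}(1/2-g_i)$. Fix a learner, and let $N_i$ be its expected number of plays of arm $i$.

Compare the learner with the policy that plays the available arm of largest $g_i$. For any family $\mathcal G$ of contested sets, this gives
$$\sup_\ell R_T\ge\mathbf E\sum_t\mathbf 1(S_t\in\mathcal G)\Big(\max_{i\in S_t}g_i-g_{i_t}\Big),\tag{11}$$
because the omitted terms are nonnegative.

**Lemma 12.** *(a) For every contested $S$ and every $U\subseteq S$,*
$$\mathbf E\max_{i\in S}g_i\ge\frac18\sum_{i\in U}\epsilon_i\alpha_i\prod_{j\in U\setminus\{i\}}(1-\alpha_j).$$
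*(b) For every arm $i$ and every family $\mathcal G_i$ of sets containing $i$,*
$$\mathbf E\sum_tg_i\,\mathbf 1(i_t=i,\ S_t\in\mathcal G_i)\le3T\,\mathcal P(\mathcal G_i)\,\alpha_i\epsilon_i^2\sqrt{N_i}.$$

*Proof.* (a) Draw $J$ uniformly from $S$, independently of $\xi$. Then $\mathbf Eg_J=0$. For $i\in U$, let $E_i$ be the event that $J\ne i$ and that $i$ is the only arm of $U\cup\{J\}$ with $\xi=1$. These events are disjoint, and
$$\Pr(E_i)\ge\tfrac14\alpha_i\prod_{j\in U\setminus\{i\}}(1-\alpha_j).$$
The variable $\max_{k\in S}g_k-g_J$ is nonnegative, and is at least $\epsilon_i/2$ on $E_i$.

(b) Assume $\alpha_i>0$. Let $P_0$ and $P_1$ be the laws of the learner's history, including its internal randomness, given $\xi_i=0$ and $\xi_i=1$.

Given the history before round $t$, the probability of $\{i_t=i,\ S_t\in\mathcal G_i\}$ does not depend on $\xi$ and lies in $[0,\mathcal P(\mathcal G_i)]$. So the $t$-th term has expectation at most $\epsilon_i\alpha_i\mathcal P(\mathcal G_i)\,\mathrm{TV}(P_0,P_1)$.

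The two possible means of arm $i$ lie in $[1/4,3/4]$, so one observation has relative entropy at most $16\epsilon_i^2/3$. Under $P_0$, the arm is played at most $2N_i$ times in expectation. Apply the chain rule for each fixed $(\xi_j)_{j\ne i}$, and then joint convexity. This gives $\mathrm{KL}(P_0,P_1)\le32N_i\epsilon_i^2/3$. Pinsker's inequality yields $\mathrm{TV}(P_0,P_1)\le3\epsilon_i\sqrt{N_i}$. ∎

*Proof of Thm. 7.* Let $c=1/720$. For $i\ge2$ with $a_i>0$, set
$$\alpha_i=\frac{b_i}{2a_i},\qquad\epsilon_i=c\min\{1,(Tb_i)^{-1/2}\}.$$
For the other arms, set $\alpha_i=\epsilon_i=0$. Sums over $i$ below run over the former arms. We have $\sum_i\epsilon_iTb_i=cG_T$ and $\sum_ja_j\alpha_j\le1/2$. Apply (11) with $\mathcal G$ the family of all contested sets.

*The comparator.* Use Lem. 12(a) with $U=S$ and average over $S$. The comparator term in (11) is at least
$$\frac T8\sum_i\epsilon_i\alpha_ia_i\Big[\prod_{j\ne i}(1-a_j\alpha_j)-\prod_{j\ne i}(1-a_j)\Big].$$
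The first product is at least $1/2$. Also $1-a_j\le(1-a_j\alpha_j)(1-a_j/2)$, and $A-a_i\ge A/2$ for $i\ge2$. So the bracket is at least $\frac12(1-e^{-A/4})\ge\bar A/10$. The comparator term is therefore at least $c\,\Gamma_T/160$.

*The learner.* We first show that $\sum_i\epsilon_iN_i\le2cG_T$. Arms with $b_i=a_i$ have $N_i\le Tb_i$, so they contribute at most $cG_T$. Suppose some arms have $b_i=\nu<a_i$. Then $\sum_ib_i=1$, and these arms share the smallest value $\epsilon_{\min}$ of $\epsilon_i$ in the sum. They contribute at most $T\epsilon_{\min}\le cG_T$.

Let $\mathcal G_i$ be the family of contested sets containing $i$, so that $\mathcal P(\mathcal G_i)\le a_i\bar A$. By Lem. 12(b) and $\epsilon_i\sqrt{Tb_i}\le c$, the learner term in (11) is at most
$$\frac32\bar A\sum_i\epsilon_i^2Tb_i\sqrt{N_i}\le\frac34c\bar A\sum_i\epsilon_i(Tb_i+N_i)\le\frac94c^2\,\Gamma_T=\frac{c\,\Gamma_T}{320}.$$
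Hence $\sup_\ell R_T\ge c\,\Gamma_T/320$ for every learner. ∎

## B Appendix for Sec. 4

### B.1 Proof of Thm. 10

**Step 1: Separating the levels.** Apply Lem. 11 with $\mathcal Q=\mathcal P$ and $n=T$. For $S$ in the support of $\mathcal P$, put
$$d_i=2^{-\operatorname{lev}(i)},\qquad d(S)=\max_{i\in S}d_i,\qquad S^\circ=\{i\in S:d_i=d(S)\},\qquad\mu(S)=T\,\mathcal P(S)\,d(S).$$
By Lem. 11, $d_iy_i=\sum_S\mu(S)\pi(i|S)$, and the total mass $\Lambda=\sum_S\mu(S)$ is at least $\Psi_T/8$. Every learner satisfies $\sum_id_iN_i\le\Lambda$, since all sets are contested and $d_{i_t}\le d(S_t)$.

Choose a residue class modulo 7 such that the family $\mathcal F$ of sets with level in that class has $\mu(\mathcal F)\ge\Lambda/7$. Let $V=\bigcup_{S\in\mathcal F}S^\circ$. Every $i\in V$ has $y_i>0$.

**Step 2: Choosing weights.** We use a matrix-scaling potential, in the spirit of proportional allocation (Agrawal et al., 2018). For $\theta\in[0,\infty)^V$, let
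$$F(\theta)=\sum_{S\in\mathcal F}\mu(S)\ln\sum_{i\in S^\circ}e^{-\theta_i}+2\sum_{i\in V}d_iy_i\theta_i.$$
Since $\pi(\cdot|S)$ is supported on $S^\circ$, and $\ln\sum_{i\in S^\circ}e^{-\theta_i}\ge-\min_{i\in S^\circ}\theta_i$,
$$\sum_{S\in\mathcal F}\mu(S)\min_{i\in S^\circ}\theta_i\le\sum_{i\in V}d_iy_i\theta_i\le F(\theta).\tag{12}$$
So $F$ is coercive and has a minimizer $\theta$. Put $w_i=e^{-\theta_i}$ and $w(S^\circ)=\sum_{i\in S^\circ}w_i$. The condition $\partial_iF(\theta)\ge0$ reads
$$T\sum_{S\in\mathcal F:\,i\in S^\circ}\mathcal P(S)\,\frac{w_i}{w(S^\circ)}\le2y_i.\tag{13}$$

We have $F(\theta)\le F(0)\le\mu(\mathcal F)\ln M$. By (12) and Markov's inequality, sets carrying at least half of $\mu(\mathcal F)$ satisfy $M^{-2}\le w(S^\circ)\le M$. This range is covered by at most $4\log_2M$ intervals of the form $(\omega/2,\omega]$. So for some $\omega$, the family
$$\mathcal G=\{S\in\mathcal F:\ \omega/2<w(S^\circ)\le\omega\}$$
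has $\mu(\mathcal G)\ge\Lambda/(56\log_2M)$.

**Step 3: The instance.** Let $c=\sqrt{\mu(\mathcal G)/\Lambda}\,/768$. For $i\in V$, set
$$\alpha_i=\min\{1/2,\ w_i/(2\omega)\},\qquad\epsilon_i=cd_i.$$
Outside $V$, set both to zero. For $S\in\mathcal G$, we then have $1/4<\sum_{i\in S^\circ}\alpha_i\le1/2$.

Lem. 12(a) with $U=S^\circ$ gives $\mathbf E\max_{i\in S}g_i\ge c\,d(S)/64$ for $S\in\mathcal G$. The comparator term in (11) is thus at least $c\,\mu(\mathcal G)/64$.

An arm of $S\setminus S^\circ$ either lies outside $V$ or has level at least $\operatorname{lev}(S)+7$. Plays of such arms contribute at most $c\,\mu(\mathcal G)/128$ to the learner term.

For the remaining plays, let $\mathcal G_i=\{S\in\mathcal G:i\in S^\circ\}$ and $v_i=T\,\mathcal P(\mathcal G_i)\,\alpha_i$. By (13), $v_i\le y_i\le d_i^{-2}$. Also $\sum_id_iv_i\le\mu(\mathcal G)$. By Lem. 12(b) and Cauchy–Schwarz, these plays contribute at most
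$$3c^2\sum_id_i^2v_i\sqrt{N_i}\le3c^2\sum_id_i\sqrt{v_iN_i}\le3c^2\sqrt{\mu(\mathcal G)\Lambda}=\frac{c\,\mu(\mathcal G)}{256}.$$

Substituting the three bounds into (11) gives
$$\sup_\ell R_T\ge\frac{c\,\mu(\mathcal G)}{256}\ge\frac{\Lambda}{C(\log M)^{3/2}}.$$
Since $\Lambda\ge\Psi_T(\mathcal P)/8$, the theorem follows. ∎
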